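# A Sharp Sample-Size Threshold for Monotonicity of the AIC-Type Risk of Redundancy Models in Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the risk that AIC and its high-dimensional modifications estimate for redundancy models in discriminant analysis of $q+1$ normal populations with a common covariance matrix. Earlier work has sought estimators of this risk with small bias. We ask whether the risk itself prefers a subset of $k\ge1$ variables to every subset that is no smaller and no more informative. For total sample size $N\ge6$ and candidates of finite risk, we prove that it does so for all parameter values if and only if
$$N\ge k+2+\max\{2\min(k,q),3\}.$$
The same inequality is necessary and sufficient for a true model of size $k$ always to beat the other candidates with at least $k$ variables. Suppose that $k$, $q$ and the number of redundant variables grow in proportion to $N$, that $(k+q)/N$ stays below one, and that the inequality fails by a proportional margin. Then there are populations in which a misspecified model has at least $\varepsilon N$ more variables than the true model and a risk smaller by at least $\varepsilon N^2$. Finally, doubling the estimated covariance matrix restores monotonicity for all sample sizes considered, and no other constant factor does.

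*AMS subject classification:* primary 62H30; secondary 62H10

*Key Words and Phrases:* AIC, Discriminant analysis, Kullback–Leibler risk, Many groups, Noncentral Wishart distribution, Selection of variables, Zonal polynomials.

## 1. Introduction

The subject of this paper is the risk function behind AIC-type selection of variables in discriminant analysis. Each subset of variables defines a redundancy model, which states that the other variables carry no additional information in the sense of Rao (1948). The model is fitted by maximum likelihood and judged by its expected predictive log-likelihood.

Fujikoshi (1985) estimated this risk in large samples. Fujikoshi (2002) and Sakurai, Nakada and Fujikoshi (2012) treated high dimensions with a fixed number of groups, and the latter proposed the criterion HAIC. For corresponding corrections in regression, see Fujikoshi and Satoh (1997) and Wakaki and Yanagihara (2025). Consistent selection in discriminant analysis was studied by Oda et al. (2020).

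The bias term of Sakurai et al. (2012) depends on the canonical roots of the selected variables, and it charges informative subsets more than uninformative ones. The likelihood moves in the opposite direction. It is therefore natural to ask whether the charge can exceed the gain. If it can, even a perfect estimator of the risk may prefer a wrong model to a true model that has no more variables.

Known monotonicity results do not decide this. Sellke and Yin (2025) proved that the risk of a correctly specified normal fit decreases with the sample size. Matsuda (2026) proved stochastic monotonicity of the roots of a noncentral Wishart matrix. Our risk, however, contains the trace of the inverse Wishart matrix multiplied by its noncentrality matrix, which is not a function of the sample roots alone. Exact expressions for expectations of this inverse were obtained by Hillier and Kan (2022). What is needed here is a sharp comparison of two opposing rates of change, and we know of no earlier result of this kind.

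In Section 3 we express both parts of the risk as means over one random partition and compare them one box at a time. In Section 4 this gives the exact threshold for monotonicity (Theorem 4.1), a reversal of order $N^2$ when there are many groups (Theorem 4.2), and the unique constant rescaling of the covariance estimator that removes all reversals (Theorem 4.3). Section 5 illustrates the threshold. The longer proofs are in the Appendix.

## 2. Preliminaries

Suppose that $N_g\ge1$ independent observations are taken on $\boldsymbol x\sim N_p(\boldsymbol\mu^{(g)},\Sigma)$ for $g=1,\ldots,q+1$, where $q\ge1$ and $\Sigma>0$. Put $N=\sum N_g$ and $n=N-1$. Let $\Delta$ have columns $\sqrt{N_g}(\boldsymbol\mu^{(g)}-\bar{\boldsymbol\mu})$, where $\bar{\boldsymbol\mu}=\sum N_g\boldsymbol\mu^{(g)}/N$, and put $\Xi=\Delta\Delta'/N$.

For $J\subset\{1,\ldots,p\}$, the model $M_J$ states that the conditional distribution of the remaining variables given $\boldsymbol x_J$ is the same in all groups. This holds exactly when the rows of $\Sigma^{-1}\Delta$ outside $J$ vanish. Hence there is a smallest such set $J_*$, which we call the *true model*. A set not containing $J_*$ is *misspecified*.

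Let $\Theta_J=(\theta_1\ge\theta_2\ge\cdots)$ be the roots of $N\Sigma_{JJ}^{-1}\Xi_{JJ}$, completed by zeros. We identify such a sequence with a diagonal matrix. Its nonzero terms, at most $\min(|J|,q)$ in number, are the nonzero roots of
$$\Gamma_J=\Delta_J'\Sigma_{JJ}^{-1}\Delta_J .$$
We call $J'$ *no more informative* than $J$ if $\Theta_{J'}\le\Theta_J$ term by term. The partitioned inverse formula gives $\Gamma_J\le\Delta'\Sigma^{-1}\Delta$, with equality exactly under $M_J$. Therefore
$$\Theta_J\le\Theta_{J_*},\quad\text{with equality if and only if } J\supset J_*. \tag{2.1}$$

Let $\hat f_J$ be the density of the data matrix fitted by maximum likelihood under $M_J$. The risk is
$$R_J=\mathrm E[-2\log\hat f_J(Z)],$$
where $Z$ is an independent copy of the data matrix. Throughout we assume
$$N\ge6,\qquad p\le N-3,\qquad |J|\le N-q-3. \tag{2.2}$$
The last two inequalities are the conditions for a finite risk. A *candidate* is any $J$ satisfying the last one.

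For $T\sim W_k(n,I_k;\Theta)$ with $k\le n-2$, define
$$\begin{aligned}
G(\Theta)&=\mathrm E_\Theta\log|T|-\mathrm E_0\log|T|,\\
H(\Theta)&=(n+2)k-(n-k-1)\,\mathrm E\,\mathrm{tr}\,T^{-1}\{(n+2)I_k+\Theta\},\\
\tau(\Theta)&=k-(n-k-1)\,\mathrm E\,\mathrm{tr}\,T^{-1}.
\end{aligned}\tag{2.3}$$
These depend on $n$ and the nonzero roots, but not on $k$. This is the reduction in Theorem 3.1 of Sakurai et al. (2012). Indeed, appending a coordinate with zero noncentrality multiplies $|T|$ by an independent $\chi^2_{n-k}$ variable and changes $V=T^{-1}$ into
$$\begin{pmatrix}V&0\\0&0\end{pmatrix}+\frac1{\chi^2_{n-k}}\begin{pmatrix}-\boldsymbol w\\1\end{pmatrix}\begin{pmatrix}-\boldsymbol w\\1\end{pmatrix}',\qquad \boldsymbol w\mid V\sim N_k(0,V), \tag{2.4}$$
with the chi-square variable independent of $(V,\boldsymbol w)$. Thus the diagonal of $(n-k-1)\mathrm EV$ keeps its old entries and gains an entry equal to one.

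Formulas (2.10)–(2.12) of Sakurai et al. (2012) are exact and do not require $M_J$ to hold. In our notation they state that, for $|J|=k$,
$$R_J=R_\emptyset+N\left[-u_k-G(\Theta_J)+\left\{v_k+\frac{H(\Theta_J)}{n-k-1}\right\}\right], \tag{2.5}$$
where, with $\psi$ the digamma function,
$$u_k=\sum_{i=0}^{k-1}\left\{\psi\Big(\frac{n-i}2\Big)-\psi\Big(\frac{n-q-i}2\Big)\right\},\qquad
v_k=\frac{k(n+q+2)}{n-q-k-1}-\frac{k(n+2)}{n-k-1}.$$
The part $-u_k-G$ is the expected logarithm of Wilks' lambda for $\boldsymbol x_J$. The part in braces comes from the predictive quadratic form, and $N$ times it is the excess of the bias term over that of $M_\emptyset$.

**Lemma 2.1.** *If $k+1\le N-q-3$, then $0<2(u_{k+1}-u_k)<v_{k+1}-v_k$.*

*Proof.* Put $b=n-q-k-2\ge1$. From $0<\psi'(z)<1/(z-1)$ we get $0<u_{k+1}-u_k<q/b$. Further,
$$v_{k+1}-v_k=\frac{(n+q+2)(n-q-1)}{b(b+1)}-\frac{(n+2)(n-1)}{(b+q)(b+q+1)}. \tag{2.6}$$
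Since $(n-q-1)/(b+1)\ge(n-1)/(b+q+1)\ge1$, this is at least
$$\frac{n+q+2}{b}-\frac{n+2}{b+q}=\frac qb\Big(1+\frac{n+2}{b+q}\Big)\ge\frac{2q}b.\qquad\square$$

## 3. Exact Evaluation of the Risk

In this section $\Theta=(\theta_1,\ldots,\theta_s)$ has nonnegative entries in any order, and
$$s\ge1,\qquad n\ge\max(2s+2,5),\qquad \nu=n-s. \tag{3.1}$$
In particular $\nu\ge4$. By (2.2), these conditions hold with $s=\min(k,q)$ for every candidate of size $k\ge1$.

### 3.1 A Mixture Representation

Let $C_\kappa$ be the zonal polynomial of the partition $\kappa=(\kappa_1\ge\cdots\ge\kappa_s\ge0)$, and put $|\kappa|=\sum\kappa_i$. We regard $\kappa$ as random, with
$$\mathrm P_\Theta(\kappa)=e^{-\mathrm{tr}\,\Theta/2}\,C_\kappa(\Theta/2)/|\kappa|!. \tag{3.2}$$
Then $|\kappa|$ is Poisson with mean $\mathrm{tr}\,\Theta/2$. Put $m_i=n-i-1+2\kappa_i$. These are distinct integers, each at least $\nu-1$. Define
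$$\alpha_1=(\nu-1)\prod_{i=1}^s\frac{m_i+1}{m_i},\qquad
\alpha_2=\nu(\nu-1)\prod_{i=1}^s\frac{m_i+2}{m_i},$$
$$\alpha_3=(\nu-1)(\nu-3)\prod_{i=1}^s\frac{m_i^2-1}{m_i(m_i-2)},$$
and
$$g(\kappa)=\sum_{i=1}^s\left\{\psi\Big(\frac{m_i+2}2\Big)-\psi\Big(\frac{n-i+1}2\Big)\right\},$$
$$h(\kappa)=(n-1)(n+2)-2n\alpha_1+\tfrac13\alpha_2+\tfrac23\alpha_3 .$$
If $\kappa_s=0$, then $m_s=\nu-1$, and substitution shows that these five functions are unchanged when the last part is deleted and $s$ is replaced by $s-1$. At $\kappa=0$ we have $\alpha_1=n-1$ and $g=h=0$.

**Theorem 3.1.** *Under* (3.1),
$$G(\Theta)=\mathrm E_\Theta\, g(\kappa),\qquad H(\Theta)=\mathrm E_\Theta\, h(\kappa),\qquad \tau(\Theta)=n-1-\mathrm E_\Theta\,\alpha_1(\kappa).$$

The proof, given in the Appendix, starts from the classical zonal expansion of the noncentral Wishart density.

### 3.2 Some Basic Inequalities

An *increment* of a function of partitions is its change when one box is added, that is, when one part increases by one and the result is a partition.

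**Lemma 3.1.** (1) *If $f$ has bounded increments, then $\mathrm E_\Theta f(\kappa)$ is real analytic in $\Theta$. If the increments are also nonnegative, it is nondecreasing in each $\theta_i$.*

(2) *Let $s\ge2$, and let $\lambda$ have the distribution* (3.2) *for $(\theta_1,\ldots,\theta_{s-1})$. Then $\kappa$ can be obtained by adding to $\lambda$ an independent Poisson$(\theta_s/2)$ number of boxes, placed by a random rule not depending on $\Theta$. If $\lambda_{s-1}\ge1$ and exactly one box is added, it enters row $s$ with probability*
$$\prod_{i=1}^{s-1}\frac{2\lambda_i+s-i-1}{2\lambda_i+s-i}. \tag{3.3}$$

The two-level construction in (2) is standard for Jack measures; see Gorin and Shkolnikov (2015). The use of the FKG inequality for the Vandermonde factors arising in MANOVA is due to earlier authors; see Perlman and Olkin (1980). Part (1) is of the same kind as the theorem of Matsuda (2026), and we claim no priority for it. A proof is included in the Appendix.

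The next lemma, also proved there, is the main step.

**Lemma 3.2.** *Assume* (3.1). *When a box is added to row $i$ of $\kappa$, the increment of $g$ is $2/(m_i+2)$. Let $\rho$ be the increment of $h$ divided by that of $g$. Then:*

1. *$0<\rho\le2s+2$.*
2. *If $n\ge3s+1$, then $\rho\le\max(2s,3)$.*
3. *If $i=s\ge2$ and $\kappa_s=0$, then $\rho\to2s$ as $\kappa_{s-1}\to\infty$.*
4. *If $s=1$, then $\rho=2$ at $\kappa_1=0$ and $\rho=2+4/n$ at $\kappa_1=1$.*

**Lemma 3.3.** *Assume* (3.1). *Then $G$, $H$ and $\tau$ are nonnegative and nondecreasing in each root, and:*

1. *$H(\Theta)\le j(j+3)$ if $\Theta$ has $j$ nonzero roots.*
2. *$|G(\Theta)-\sum\log(1+\theta_i)|$ is bounded by a constant depending only on $n$.*
3. *$G(\Theta)-G(\Theta')\le(\mathrm{tr}\,\Theta-\mathrm{tr}\,\Theta')/(\nu+1)$ if $\Theta'\le\Theta$.*
4. *$\tau(\theta I_s)\ge s\theta/(n+2+\theta)$.*
5. *$H(\Theta)\ge\tau(\Theta)^2-3n$.*

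*Proof.* The functions $g$, $h$ and $n-1-\alpha_1$ vanish at zero and have bounded nonnegative increments, so the first assertion follows from Lemma 3.1. In dimension $s$, the inequality $H\ge0$ reads
$$(\nu-1)\,\mathrm E\,\mathrm{tr}\,T^{-1}D\le(n+2)s,\qquad D=(n+2)I_s+\Theta. \tag{3.4}$$
This gives (4).

For (1), take $s=j$. The function $h$ is increasing, and its limit when all parts tend to infinity is
$$(n-1)(n+2)-(n-j-1)(n+j+2)=j(j+3).$$

For (2), use Jensen's inequality $\mathrm E\log|T|\le\log|nI_s+\Theta|$ in one direction. In the other, combine $\log|T^{-1}D|\le\mathrm{tr}\,T^{-1}D$ with (3.4). For (3), apply Lemma 3.1 to $2|\kappa|/(\nu+1)-g(\kappa)$.

For (5), note that
$$\frac{\alpha_2}{\alpha_1^2}\ge\frac\nu{\nu-1}\prod_{z=\nu}^\infty(1-z^{-2})=1,\qquad \frac{\alpha_3}{\alpha_1^2}\ge\frac{\nu-3}{\nu-1}.$$
Since $\alpha_1\le n-1$ and $\nu-1\ge n/2$, it follows that
$$h\ge(n-\alpha_1)^2+n-2-\frac{4\alpha_1^2}{3(\nu-1)}\ge(n-\alpha_1)^2-3n.$$
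Taking expectations and applying Jensen's inequality proves (5). $\square$

### 3.3 Comparison of $G$ and $H$

**Theorem 3.2.** *Assume* (3.1), *and put $D_\beta=\beta G-H$.*

1. *$D_\beta$ is strictly increasing in each root if $\beta\ge2s+2$. The same holds if $\beta\ge\max(2s,3)$ and $n\ge3s+1$.*
2. *If $s\ge2$, then*
$$\lim_{t\to\infty}\frac{\partial}{\partial\theta}D_\beta(t^2,\ldots,t^2,\theta)\Big|_{\theta=0}=\frac{\beta-2s}{n-s+1}.$$
3. *If $s=1$, then $D_2$ is strictly decreasing on some interval $[0,\theta_0]$ with $\theta_0>0$.*

*Proof.* Put $f=\beta g-h$, which has bounded increments.

In case (1) the increments are nonnegative by Lemma 3.2. Hence $D_\beta$ is nondecreasing and analytic in each root. It is unbounded in that root by Lemma 3.3(1), (2), so it cannot be constant on an interval.

For (2), use Lemma 3.1(2). Adding two or more boxes contributes $O(\theta^2)$. The derivative is therefore one half of the expected increment of $f$ when exactly one box is added to $\lambda$. Theorem 3.1 and (3.4), both in dimension $s-1$, give
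$$\mathrm E\frac1{n-s+2\lambda_{s-1}}\le\mathrm E\,\mathrm{tr}\,T^{-1}=O(t^{-2}).$$
Thus $\lambda_{s-1}\to\infty$ in probability, and by (3.3) the box enters row $s$ with probability tending to one. The corresponding increment tends to $2(\beta-2s)/(\nu+1)$ by Lemma 3.2(3). Bounded convergence proves (2).

In case (3), Lemma 3.2(4) gives $f(0)=f(1)=0>f(2)$. The power series of $D_2$ therefore begins with $f(2)\theta^2/8$. $\square$

## 4. Ordering of Redundancy Models

**Theorem 4.1.** *Fix the group sizes, with $N\ge6$, and let $1\le k\le N-q-3$. The following are equivalent.*

(i) $N\ge k+2+\max\{2\min(k,q),3\}$.

(ii) *For every $p\le N-3$ and all parameter values, any candidates $J,J'$ with $|J|=k\le|J'|$ and $\Theta_{J'}\le\Theta_J$ satisfy $R_J\le R_{J'}$. Equality occurs only if $|J'|=k$ and $\Theta_{J'}=\Theta_J$.*

(iii) *For every $p\le N-3$ and all parameter values with $|J_*|=k$, the true model has strictly smaller risk than every other candidate with at least $k$ variables.*

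*Moreover, if* (i) *fails and $q\ge2$, then for each $p$ with $k+2\le p\le N-3$ there are parameter values with $|J_*|=k$ for which every candidate minimizing the risk is misspecified and has at least $k$ variables.*

For the negative statements we use the following populations. Write $s=\min(k,q)=j+r$ with $j,r\ge1$. Let $l\ge0$, $t\ge1$, $0<\theta\le N$ and $0<\eta\le1$. Choose contrasts $c_{ig}$, $1\le i\le s$, with
$$\sum_gN_gc_{ig}=0,\qquad \sum_gN_gc_{ig}c_{i'g}=\delta_{ii'}.$$
In group $g$, take independent normal variables of unit variance as follows:

- $y_1,\ldots,y_j$, where $y_i$ has mean $t\,c_{ig}$;
- $z_1,\ldots,z_r$, where $z_i$ has mean $\sqrt\theta\,c_{j+i,g}$;
- $w_1,\ldots,w_{k-s}$ and $e_0,e_1,\ldots,e_{r+l}$, all with mean zero.

We observe all of these except $y_j$ and $e_0$, and in their place we observe
$$\xi=y_j+t\Big(\sum w_i+\sum z_i\Big),\qquad \zeta=y_j+t\Big(\sum w_i+\sum_{i\ge1}e_i\Big)+\eta e_0 .$$
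This is a nonsingular transformation of $k+r+l+1$ variables. If $p$ is larger, we append independent standard normal variables. Put
$$\begin{aligned}
J_0&=\{y_1,\ldots,y_{j-1},\,w_1,\ldots,w_{k-s},\,z_1,\ldots,z_r,\,\xi\},\\
J_1&=\{y_1,\ldots,y_{j-1},\,w_1,\ldots,w_{k-s},\,e_1,\ldots,e_{r+l},\,\zeta\}.
\end{aligned}$$
Then $|J_0|=k$ and $|J_1|=k+l$. The discriminant functions span the same space as the $y_i$ and $z_i$, and $y_j=\xi-t(\sum w_i+\sum z_i)$. Hence $J_*=J_0$, and $J_1$ is misspecified. Up to order and zeros,
$$\Theta_{J_0}=t^2I_j\oplus\theta I_r,\qquad \Theta_{J_1}=t^2I_{j-1}\oplus\frac{t^2}{1+\eta^2}. \tag{4.1}$$

**Lemma 4.1.** *Suppose that $J_1$ is a candidate. There is a $t_0$, not depending on $\theta$ or $\eta$, such that if $t\ge t_0$ and $R_{J_1}<R_{J_0}$, then every candidate minimizing the risk contains $J_1$ and is misspecified.*

The proof is given in the Appendix.

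*Proof of Theorem 4.1.* Put $s=\min(k,q)$ and $\beta=n-k-1$. Condition (i) says that $\beta\ge\max(2s,3)$, and it implies $n\ge3s+1$.

Assume (i), and take $J,J'$ as in (ii). Both sequences of roots have at most $s$ nonzero terms. By (2.5), Lemma 2.1 and $H\ge0$,
$$R_{J'}-R_J\ge\frac N\beta\{D_\beta(\Theta_J)-D_\beta(\Theta_{J'})\}, \tag{4.2}$$
with equality if and only if $|J'|=k$. Theorem 3.2(1) now gives (ii). By (2.1), (ii) implies (iii).

Suppose that (i) fails and $q\ge2$. Since $\beta\ge q+1\ge3$, we have $\beta<2s$ and $s\ge2$. Use the populations above with $r=1$ and $l=0$. They require $k+2$ variables, and $k+2\le N-3$. By Theorem 3.2(2), we can choose $t\ge t_0$ and then a small $\theta>0$ so that
$$D_\beta(t^2,\ldots,t^2,\theta)<D_\beta(t^2,\ldots,t^2,0).$$
By (4.1) and continuity, $R_{J_1}<R_{J_0}$ for small $\eta$. Thus (iii) fails, and Lemma 4.1 gives the last assertion.

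Finally, suppose that (i) fails and $q=1$. Then $\beta=2$. Take $p=k+1=N-3$ and $\Sigma=I_p$, with small nonzero mean differences in the first $k$ coordinates and none in the last. The subset $\{2,\ldots,k+1\}$ has a smaller root than $J_*=\{1,\ldots,k\}$. By Theorem 3.2(3) it also has smaller risk, so (iii) fails. $\square$

Under (i), a candidate minimizing the risk is either the true model or has fewer variables. Condition (i) holds eventually when $q$ is fixed and $N-p\to\infty$, as in the frameworks of Sakurai et al. (2012). The situation changes when the number of groups grows.

**Theorem 4.2.** *Let $N\to\infty$ with $p\le N-3$ and*
$$p/N\to c_0,\qquad k/N\to d_0\in(0,c_0),\qquad q/N\to\gamma_0>0.$$
*Suppose that*
$$d_0+\gamma_0<1<d_0+2\min(d_0,\gamma_0). \tag{4.3}$$
*Then there are constants $\varepsilon>0$ and $\omega_0<\infty$ such that the following hold for all large $N$.*

1. *There are parameter values with $|J_*|=k$ and all roots of $\Sigma^{-1}\Xi$ at most $\omega_0$, for which some misspecified candidate $J$ satisfies*
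$$|J|\ge k+\varepsilon N,\qquad R_J\le R_{J_*}-\varepsilon N^2. \tag{4.4}$$
2. *If no bound is imposed on the roots, there are parameter values with $|J_*|=k$ for which every candidate minimizing the risk is misspecified and satisfies* (4.4).

*Proof.* Put $\sigma=\min(d_0,\gamma_0)$. By (4.3), we can fix $0<\delta<\min\{\sigma,(c_0-d_0)/2\}$ so small that
$$b=\frac{2(\sigma-\delta)\delta^2}{(1-d_0)(1-\sigma+2\delta)}-\frac{\delta^2}{1-\sigma}>0.$$
Use the populations above with
$$r=\lfloor\delta N\rfloor,\quad\theta=\delta N,\quad l=\lceil\varepsilon N\rceil,\quad\eta=1/t,\quad t^2\ge\omega_0N,$$
where $\omega_0>36$ and $2\varepsilon<\min(c_0-d_0,\,1-d_0-\gamma_0)$. For large $N$ there are enough variables, and $J_1$ is a candidate. All the following estimates are uniform in $t$.

We first bound $\tau(\Theta_{J_0})$ from below. Work in dimension $s$ and write $T=X'X$, where $X=(X_1,X_2)$ has $j+r$ columns and independent normal entries of unit variance. Its mean is $\mathrm{diag}(tI_j,\sqrt\theta I_r)$ in the first $s$ rows and zero elsewhere. Partition $V=T^{-1}$ accordingly. Then
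$$\tau=\{j-(\nu-1)\mathrm E\,\mathrm{tr}V_{11}\}+\{r-(\nu-1)\mathrm E\,\mathrm{tr}V_{22}\}.$$
By (3.4), the first term is at least $j-N/\omega_0$.

Let $P$ be the projection onto the columns of $X_1$, and let $P_0$ be its diagonal block in rows $j+1,\ldots,s$. Given $X_1$,
$$V_{22}^{-1}=X_2'(I-P)X_2\sim W_r\big(n-j,I_r;\theta(I_r-P_0)\big).$$
The second term is thus the mean of $\tau(\theta(I_r-P_0))$, computed with $n-j$ degrees of freedom. Condition (3.1) holds for $(n-j,r)$.

With probability tending to one, $\|X_1-\mathrm EX_1\|\le3\sqrt N$ in operator norm (Davidson and Szarek (2001), Theorem II.13). On this event the least singular value of $X_1$ is at least $t-3\sqrt N$. Rows $j+1,\ldots,s$ of $X_1$ have mean zero, so
$$\|P_0\|\le\frac9{(\sqrt{\omega_0}-3)^2}.$$
Since $\tau$ is nonnegative and nondecreasing, Lemma 3.3(4) gives
$$\frac{\tau(\Theta_{J_0})}N\ge\sigma-\delta+\frac{\delta^2}{1-\sigma+2\delta}-\frac C{\omega_0}-o(1).$$
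Here and below, $C$ does not depend on $N$, $t$, $\omega_0$ or $\varepsilon$.

By (4.1) and Lemma 3.3(5), (1), (3),
$$H(\Theta_{J_0})\ge\tau(\Theta_{J_0})^2-3n,\qquad H(\Theta_{J_1})\le j(j+3),$$
$$G(\Theta_{J_0})-G(\Theta_{J_1})\le\frac{r\theta+1}{n-s+1}.$$
Also $u_{k+l}\ge u_k$, and $v_{k+l}-v_k\le Cl$ by (2.6). Substituting in (2.5) and using $j/N\to\sigma-\delta$, we obtain
$$\frac{R_{J_0}-R_{J_1}}{N^2}\ge b-\frac C{\omega_0}-C\varepsilon-o(1).$$
Choose $\omega_0$ large and then $\varepsilon$ small, so that the right side eventually exceeds $\varepsilon$. Taking $t^2=\omega_0N$ proves (1). Taking also $t\ge t_0$ and applying Lemma 4.1 proves (2). $\square$

For the pair in (4.4), any criterion that estimates the risk difference with error $o_p(N^2)$ prefers the larger, misspecified model with probability tending to one.

We next show that the reversal depends on the scale of the covariance estimator. For $a>0$, let $R_J^{(a)}$ be the risk when the fitted means are kept and the fitted covariance matrix is multiplied by $a$.

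**Theorem 4.3.** *Statement* (ii) *of Theorem 4.1 holds for $R^{(a)}$ for all $N\ge6$, $q\ge1$ and $1\le k\le N-q-3$ if and only if $a=2$.*

*Proof.* Rescaling adds a common constant to the log-determinants and divides the quadratic forms by $a$. Thus (2.5) holds for $R^{(a)}$ with the expression in braces divided by $a$. The roots enter through $-D_\beta/\beta$, where $\beta=a(n-k-1)$.

If $a=2$, then $\beta\ge2q+2\ge2s+2$, and $v_k/2-u_k$ is strictly increasing by Lemma 2.1. The argument at (4.2) applies.

If $a<2$, take $k=q=s$ and $n=2s+2$, with $s$ so large that $a(s+1)<2s$. Theorem 3.2(2) and (4.1) give a reversal as before.

If $a>2$, fix $k$ and $q$, let all means be equal, and let $n\to\infty$. Then $n(u_{k+1}-u_k)\to q$ and, by (2.6), $n(v_{k+1}-v_k)\to2q$. Adding an uninformative variable eventually lowers the risk. $\square$

This theorem concerns the ordering only. It does not assert that doubling improves prediction.

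## 5. Numerical Illustration

Table 1 evaluates the threshold of Theorem 4.1 for some balanced designs. The entries are exact. The first design is one used in the simulations of Sakurai et al. (2012), whose model sizes $k\le20$ lie well inside the monotone range.

**Table 1.** Sizes $k$ at which a true model can lose to a misspecified model with at least $k$ variables

| Groups | Observations per group | $N$ | Largest candidate size | Reversal possible |
|---|---|---|---|---|
| 3 | 30 | 90 | 85 | $k=85$ |
| 10 | 10 | 100 | 88 | $81\le k\le88$ |
| 20 | 5 | 100 | 78 | $61\le k\le78$ |
| 25 | 4 | 100 | 73 | $51\le k\le73$ |
| 33 | 3 | 99 | 64 | $34\le k\le64$ |
| 50 | 2 | 100 | 48 | $33\le k\le48$ |

With $m\ge3$ observations per group, (4.3) becomes $1-2/m<d_0<1-1/m$. With two observations per group it becomes $1/3<d_0<1/2$.

## 6. Concluding Remarks

We have determined exactly when the AIC-type risk of normal redundancy models respects both the number of variables and their discriminant information. With few groups it does so except near the largest candidate sizes, which gives finite-sample support to the target of HAIC. With many small groups, its minimizer can be both misspecified and much larger than the true model. More accurate bias correction cannot remove this reversal, because it belongs to the risk being estimated.

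The negative results assert the existence of parameter values. Those concerning the global minimizer use widely separated groups, whereas the pairwise reversal in Theorem 4.2(1) needs only bounded roots. We have not determined the largest possible size of a risk minimizer under (4.3).

## A. Proofs of Theorem 3.1 and Lemmas 3.1, 3.2 and 4.1

**Proof of Theorem 3.1.**

Work in dimension $s$. Relative to the central Wishart law, $T$ has density
$$e^{-\mathrm{tr}\,\Theta/2}\sum_\kappa\frac{C_\kappa(\Theta T/4)}{(n/2)_\kappa\,|\kappa|!}$$
(Muirhead (1982), Theorem 10.3.2). Write $T=LL'$ with $L$ lower triangular. Under Haar averaging of $T\mapsto OTO'$, the function $C_\kappa(\Theta T)$ becomes $C_\kappa(\Theta)C_\kappa(T)/C_\kappa(I)$, and $\prod L_{ii}^{2\kappa_i}$ becomes $C_\kappa(T)/C_\kappa(I)$. See Muirhead (1982, Theorem 7.2.5) and Faraut and Korányi (1994, Chapter XI).

For expectations of functions of the roots of $T$, we may therefore replace the density by
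$$\sum_\kappa\mathrm P_\Theta(\kappa)\,\frac{\prod_iL_{ii}^{2\kappa_i}}{2^{|\kappa|}(n/2)_\kappa}.$$
By Bartlett's decomposition, this is a mixture in which, given $\kappa$, the entries of $L$ are independent, those below the diagonal are standard normal, and $L_{ii}^2\sim\chi^2_{m_i+2}$. The formula for $G$ follows.

Put $V=T^{-1}$, $A=1+\mathrm{tr}V$ and $S=\mathrm{tr}V^2$. Adding row $i$ of $L$ changes $V$ as in (2.4), with denominator $L_{ii}^2$. Hence
$$A_{\rm new}=A+\frac{1+\boldsymbol w'\boldsymbol w}{L_{ii}^2},\qquad
S_{\rm new}=S+\frac{2\boldsymbol w'V\boldsymbol w}{L_{ii}^2}+\frac{(1+\boldsymbol w'\boldsymbol w)^2}{L_{ii}^4}.$$
Given $V$, the means of $1+\boldsymbol w'\boldsymbol w$, $\boldsymbol w'V\boldsymbol w$ and $(1+\boldsymbol w'\boldsymbol w)^2$ are $A$, $S$ and $A^2+2S$. Given $\kappa$, the means of $L_{ii}^{-2}$ and $L_{ii}^{-4}$ are $1/m_i$ and $1/\{m_i(m_i-2)\}$. Thus the means of $A$, $A^2-S$ and $A^2+2S$ are multiplied respectively by
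$$1+\frac1{m_i},\qquad1+\frac2{m_i},\qquad1+\frac2{m_i}+\frac3{m_i(m_i-2)}=\frac{m_i^2-1}{m_i(m_i-2)}.$$
Starting from $A=1$ and $S=0$, we get
$$\mathrm EA=\frac{\mathrm E\alpha_1}{\nu-1},\quad
\mathrm E(A^2-S)=\frac{\mathrm E\alpha_2}{\nu(\nu-1)},\quad
\mathrm E(A^2+2S)=\frac{\mathrm E\alpha_3}{(\nu-1)(\nu-3)}. \tag{A.1}$$
This proves the formula for $\tau$ and shows that $\mathrm E\|V\|^2<\infty$.

It remains to evaluate $\mathrm E\,\mathrm{tr}V\Theta$ under the original law. Write $T=X'X$, where $X$ is $n\times s$ with independent normal entries of unit variance, mean $M$, and $M'M=\Theta$. Put $\partial_{ai}=\partial/\partial X_{ai}$. Applying Stein's integration by parts twice gives
$$\begin{aligned}
\mathrm E\,\mathrm{tr}V\Theta&=\mathrm E\sum_{a,i,j}(X_{ai}-\partial_{ai})(X_{aj}-\partial_{aj})V_{ij}\\
&=\mathrm E\,[\,s-n\,\mathrm{tr}V+2\,\mathrm{tr}X'Y-\mathrm{div}\,Y\,],
\end{aligned}$$
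where $Y_{ai}=-\sum_j\partial_{aj}V_{ij}$. To justify this, first replace $V$ by $(T+\epsilon I)^{-1}$. Its derivatives of order $b=0,1,2$ are bounded by $C\|V\|^{1+b/2}$, uniformly in $\epsilon$. Hölder's inequality and $\mathrm E\|V\|^2<\infty$ then permit dominated convergence.

From $\partial_{aj}V_{bc}=-(XV)_{ab}V_{jc}-V_{bj}(XV)_{ac}$ we obtain
$$Y=XV^2+XV\,\mathrm{tr}V,\qquad\mathrm{tr}X'Y=(s+1)\mathrm{tr}V,$$
$$\mathrm{div}(XV^2)=(\nu-2)S-(\mathrm{tr}V)^2,\qquad\mathrm{div}(XV\,\mathrm{tr}V)=(\nu-1)(\mathrm{tr}V)^2-2S.$$
Consequently
$$\begin{aligned}
\mathrm E\,\mathrm{tr}V\Theta&=\mathrm E[(n-2)A-(\nu-2)A^2-(\nu-4)S]\\
&=\mathrm E\Big[(n-2)A-\frac\nu3(A^2-S)-\frac{2(\nu-3)}3(A^2+2S)\Big].
\end{aligned}$$
Inserting this and (A.1) in (2.3) gives $H=\mathrm Eh$. $\square$

**Proof of Lemma 3.1.**

We use the following formulas for the monic Jack polynomials $P_\kappa$ with parameter 2 (Macdonald (1995), Sections VI.6 and VI.10). Put $\ell_i=\kappa_i+(s-i)/2$ and $\phi(z)=\Gamma(z+1)/\Gamma(z+1/2)$. Then $C_\kappa/|\kappa|!=d_\kappa P_\kappa$, where
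$$d_\kappa=\prod_{\text{boxes}}\Big(\text{arm}+\tfrac12\text{leg}+1\Big)^{-1}
=\frac{\prod_{i<j}\phi(\ell_i-\ell_j)}{\prod_i\Gamma(\ell_i+1)}.$$
The branching rule is
$$P_\kappa(y_1,\ldots,y_s)=\sum_\lambda b_{\kappa/\lambda}\,y_s^{|\kappa|-|\lambda|}P_\lambda(y_1,\ldots,y_{s-1}),$$
where the sum is over $\kappa_1\ge\lambda_1\ge\kappa_2\ge\cdots\ge\lambda_{s-1}\ge\kappa_s$, and
$$b_{\kappa/\lambda}=\prod_{1\le i\le j<s}
\frac{\phi(\lambda_i-\lambda_j+\frac{j-i}2)\,\phi(\kappa_i-\kappa_{j+1}+\frac{j-i}2)}
{\phi(\kappa_i-\lambda_j+\frac{j-i}2)\,\phi(\lambda_i-\kappa_{j+1}+\frac{j-i}2)}.$$

In particular, $C_\kappa$ has nonnegative coefficients. Since $|f(\kappa)|\le C(1+|\kappa|)$, the series for $\mathrm E_\Theta f$ converges locally uniformly for complex $\Theta$. This proves analyticity.

Comparing coefficients of $P_\lambda$ in $\sum_\kappa d_\kappa P_\kappa=\exp(\sum y_i)$ gives
$$\sum_\kappa b_{\kappa/\lambda}\,d_\kappa\,y^{|\kappa|-|\lambda|}=d_\lambda e^y. \tag{A.2}$$
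Hence (3.2) is obtained by drawing $\lambda$ as in the lemma and then using
$$\mathrm P(\kappa\mid\lambda)=e^{-y}y^{|\kappa|-|\lambda|}\,b_{\kappa/\lambda}\,d_\kappa/d_\lambda,\qquad y=\theta_s/2. \tag{A.3}$$
Comparing powers of $y$ in (A.2) shows that the number of added boxes is Poisson with mean $y$. Given that number, (A.3) does not involve $y$. For a single box in row $s$ we have $b_{\kappa/\lambda}=1$, and only the legs in the first column change. Thus $d_\kappa/d_\lambda$ equals (3.3), which proves (2).

For fixed $\lambda$ and $y>0$, the support of (A.3) is the product of the integer intervals $\lambda_i\le\kappa_i\le\lambda_{i-1}$, where $\lambda_0=\infty$ and $\lambda_s=0$. Because $\phi(z)\phi(z-1/2)=z$, the probabilities are proportional to
$$y^{|\kappa|}\prod_{i<j}(\ell_i-\ell_j)\prod_i\pi_i(\kappa_i),$$
with positive functions $\pi_i$ not involving $y$. This weight is log-supermodular, since $\log(\ell_i-\ell_j)$ has a positive mixed derivative.

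Restrict the weight to $\kappa_1\le K$. The inequality of Fortuin, Kasteleyn and Ginibre (1971) states that increasing functions have nonnegative covariance under a log-supermodular probability on a finite distributive lattice. Therefore
$$y\frac d{dy}\mathrm E(f\mid\lambda,\kappa_1\le K)=\mathrm{Cov}(f,|\kappa|\mid\lambda,\kappa_1\le K)\ge0.$$
Letting $K\to\infty$ and averaging over $\lambda$ proves monotonicity in $\theta_s$. For $s=1$ the same argument applies with $\lambda$ empty. Symmetry of (3.2) gives monotonicity in the other roots. $\square$

**Proof of Lemma 3.2.**

The increment of $g$ follows from $\psi(z+1)-\psi(z)=1/z$. Let $r\le s$ be the number of nonzero parts after the box is added. Zero parts may be deleted, so we compute in dimension $r$ and write $\nu=n-r$ in this proof. Put
$$m=m_i=\nu-1+\delta,\qquad\delta=r-i+2\kappa_i,\qquad w=\frac\delta{m-2}\in[0,1).$$
If $i<r$ then $\kappa_i\ge1$, and if $i=r$ then $\delta$ is even. Thus $\delta=0$ or $\delta\ge2$.

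Let $Q_1,Q_2,Q_3$ be the products in $\alpha_1,\alpha_2,\alpha_3$ over $j\le r$, $j\ne i$, without the prefactors. Replacing $m$ by $m+2$ gives
$$\rho=\frac{\nu-1}m\left\{2nQ_1-\frac{2\nu}3Q_2-\frac{4(\nu-3)(m+1)}{3(m-2)}Q_3\right\}. \tag{A.4}$$
We shall use the telescoping bound
$$\prod(1+1/z)\le(b+c)/b, \tag{A.5}$$
valid for a product over $c$ distinct integers $z\ge b\ge1$.

*Lower bound.* Applying (A.5) to the integers $m_j+1$, $j\ne i$, gives $\nu Q_2\le(n-1)Q_1$. Since a box can be added to row $i$, we have $m_j\ge m+3$ for $j<i$. Also $m_j\le m-1$ for $j>i$. Hence $m-2$, $m-1$, $m$ and the numbers $m_j-2$, $j\ne i$, are $r+2$ distinct integers, each at least $\nu-3$. By (A.5),
$$\frac{(\nu-3)(m+1)}{m-2}\,Q_3\le(n-1)Q_1.$$
The expression in braces in (A.4) is therefore at least $2Q_1>0$.

*Upper bound.* Write $Q_1=1+\epsilon$. Then $0\le\epsilon\le(r-1)/(\nu-1)$ by (A.5), and $Q_3\ge Q_2\ge1+2\epsilon$. Using $(\nu-3)(m+1)/(m-2)=\nu-3w$, we get
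$$\rho\le\frac{\nu-1}m\{2r+4w+2\epsilon(4w-n+2r)\}\le2r+E_1+E_2,$$
where
$$E_1=\frac\delta m\left\{\frac{4(\nu-1)}{m-2}-2r\right\},\qquad E_2=\frac{2(r-1)}m\max(4w-n+2r,\,0).$$

If $r=1$, then $\rho=2+E_1$ exactly, which gives (4). For $\delta\ge2$,
$$E_1\le\frac{2\delta(\nu-1)}{m(m-2)}\le1,$$
because $m(m-2)-2\delta(\nu-1)=(\nu-1)(\nu-3)+\delta(\delta-2)$. Thus $\rho\le3$ when $r=1$.

Let $r\ge2$. Then $E_1\le0$, since either $\delta=0$ or $m-2\ge\nu-1$. As $n-2r\ge2$, we can have $E_2>0$ only if $w>1/2$. In that case $m>2\nu-4\ge2r$, and so $E_2\le4(r-1)/m<2$. This proves (1).

If also $n\ge3s+1$, then $n-2r\ge4$ and $E_2=0$, unless $(r,n)=(2,7)$. In that remaining case, $E_2>0$ requires $w=\delta/(\delta+2)>3/4$, that is, $\delta>6$. Then $E_1\le-2\delta/m$ and $E_2\le2/m$. Hence $\rho\le2r$ in all cases with $r\ge2$, which proves (2).

In (3) we have $r=s$, $\delta=0$ and $Q_1,Q_2,Q_3\to1$. Thus (A.4) tends to $2n-2\nu=2s$. $\square$

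**Proof of Lemma 4.1.**

Constants here may depend on the group sizes and dimensions, but not on $t$, $\theta$ or $\eta$. We claim that if $J$ contains neither $J_0$ nor $J_1$, then
$$\Gamma_J\le t^2\Pi+CI \tag{A.6}$$
for some projection $\Pi$ of rank $j-1$. Recall that $\Gamma_J$ is additive over independent blocks of variables and cannot increase under linear transformations.

If $J$ omits some $y_i$ with $i<j$, then $\boldsymbol x_J$ is a linear function of the underlying independent variables other than $y_i$. This gives (A.6).

Otherwise, if $\xi\in J$, then $J$ omits some $w_i$ or $z_i$. Likewise, if $\zeta\in J$, then $J$ omits some $w_i$ or some $e_i$ with $i\ge1$. From whichever of $\xi/t$ and $\zeta/t$ are present, subtract their summands that belong to $J$. The residuals are independent of the other variables in $J$ and have bounded means. Each contains a nonempty sum of omitted variables of unit variance. There are three possibilities when a residual is present.

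- If there is only one residual, its variance is at least one.
- If there are two and their sums coincide, their difference is a multiple of $e_0$. The second may then be replaced by $e_0$, which contributes nothing to $\Gamma_J$.
- If there are two and their sums differ, their covariance matrix dominates the Gram matrix of two distinct nonzero vectors of zeros and ones. There are finitely many such matrices, and all are positive definite.

In each case the residuals make a bounded contribution to $\Gamma_J$. The same is true of the $z_i$, so (A.6) follows.

By (A.6), (4.1) and Lemma 3.3(2), every such candidate satisfies
$$G(\Theta_{J_0})-G(\Theta_J)\ge\log t^2-C.$$
The other terms in the brackets of (2.5) are bounded. Hence there is a $t_0$ such that $R_J>R_{J_0}$ for all these candidates when $t\ge t_0$.

A candidate containing $J_0$ has risk at least $R_{J_0}$, by (2.1), Lemma 2.1 and $H\ge0$. If $R_{J_1}<R_{J_0}$, every minimizer must therefore contain $J_1$ and not contain $J_0$. $\square$
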